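# Whole Gene Trees and the Limits of Triplet-Faithfulness

Claude

*Autonomous unpublished manuscript*

*Abstract.*—Roch and Warnow (2015) showed that, under the Jukes–Cantor model and a strict molecular clock, species trees can be estimated consistently from genes of any fixed length if each rooted triplet of each gene is estimated separately. In the same model, we ask how far this guarantee extends to estimators that ignore taxon names and return one rooted tree on all the taxa. Their general condition, triplet-faithfulness, is not enough: we give a four-taxon counterexample to their Theorem 1 as stated. Their proof is valid if the errors on a triplet do not depend on the other taxa. We show that a whole-tree estimator can have this property on all taxon sets, but only at a severe cost in accuracy. The tree that resolves each triplet by its first variable site has the property. At any sequence length, no whole-tree estimator with the property exceeds chance accuracy by more than twice as much, and on an infinite family of curves of branch lengths the first variable site is exactly optimal. If the root of a triplet is twice as old as its cherry, the error is at least 2/5 however long the sequences are. For fixed sequence length, the same bounds hold asymptotically without any independence assumption, on average over a growing number of increasingly separated triplets in one gene tree. [gene tree estimation error; lower bounds; molecular clock; multi-species coalescent; rooted triplets; taxon sampling]

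Summary methods estimate a species tree by combining estimated gene trees. Because recombination-free loci are short, a useful guarantee must hold when the number of genes grows and their length stays fixed. Roch and Warnow (2015) obtained such a guarantee under a strict molecular clock. Their Theorem 1 asserts that it suffices for the gene tree estimator to ignore taxon names and to be *triplet-faithful*, meaning that on any three taxa the true gene topology is the most probable output. Their Corollary 1 verifies this condition for methods that estimate each triplet from its own three sequences.

In practice, one tree is estimated on all the taxa and the triplets are read from it. Roch and Warnow singled out this case as the obstacle to proving guarantees for standard analyses. Later, Roch et al. (2019) showed that summary methods applied to maximum likelihood gene trees can be positively misleading at any fixed sequence length. That result concerns one estimator and uses trees that violate the clock. Here we keep the clock and bound what any whole-tree estimator can achieve.

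We first show that triplet-faithfulness does not imply consistency on four taxa (Theorem 1). The published proof uses a symmetry among three lineages, and a fourth taxon can break it. The proof is correct when the errors are *local*, that is, when their distribution on a triplet depends only on the gene tree restricted to that triplet. In particular, Corollary 1 of Roch and Warnow stands.

Can a whole-tree estimator have local errors? The following one does.

- **Step 1:** Divide the taxa into groups by their nucleotide at the first site.
- **Step 2:** Subdivide each group by the second site, and so on. After the last site, divide each group into single taxa.
- **Step 3:** In the resulting hierarchy, resolve each multifurcation independently and uniformly at random.

We call this the *first variable site* (FVS) estimator, since it decides each triplet at the first site where the three taxa are not all equal. It makes Rooted Triplet consensus consistent at every sequence length. It also appears to waste almost all of the data.

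Our main result is that the waste is unavoidable (Theorem 2 and Corollary 1). Among whole-tree estimators with local errors on all taxon sets, FVS always achieves at least half of the best possible advantage over guessing. It is exactly optimal, at every sequence length, whenever its limiting error is 2/5, 2/7, 2/9, and so on. We then remove the locality assumption. For fixed sequence length, on gene trees with sufficiently many distant triplets, no whole-tree estimator does appreciably better on those triplets than a local one (Theorem 3).

The closest earlier results are impossibility theorems for consensus and supertree methods that are required to be stable under the addition of taxa (Steel and Velasco 2014; Bryant et al. 2017; Delucchi et al. 2020). Those theorems show that certain axioms for deterministic rules are incompatible. Ours allow randomization and bound the attainable accuracy under a model of sequence evolution. Lower bounds on sequence length such as those of Erdős et al. (1999) and Mossel (2007) concern recovery of the entire tree or of its deep edges, whereas ours apply to the shallowest triplets.

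The FVS tree is a prefix tree, a familiar construction in similarity search and clustering (Bawa et al. 2005; Murtagh and Contreras 2011). Its optimality is analogous to that of coordinate sampling in hashing (O'Donnell et al. 2014; Bavarian et al. 2016), and to random dictatorship in voting (Gibbard 1977).

## Recommendations

An argument for robustness to gene tree error should not stop at showing that the estimator favors the true gene triplet. In our counterexample it does so on every clock tree, and the two wrong triplets are even equally likely. Consistency fails because accuracy is higher on one discordant history than on the concordant one.

It is also not possible to ask for everything at once. An estimator cannot return a single tree, have triplet errors unaffected by taxon sampling, and converge to the true gene tree as the sequences grow. Estimating triplets separately keeps the last two properties. When gene trees serve only as input to a triplet method, this is a reason not to force the triplets of each gene to be compatible.

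These conclusions have limits. Locality is a sufficient condition for the consistency argument, and we do not claim that it is necessary for consistency. Theorem 3 needs a number of taxa exponential in the sequence length, so it constrains guarantees that are uniform over trees and does not predict performance on typical data. Finally, away from the curves where Theorem 2 is exact, we do not determine whether FVS is exactly optimal.

## Theoretical Results

### Model and Definitions

*Gene trees and sequences.*—Gene trees are drawn independently from the multi-species coalescent, with one lineage per species. We assume a strict molecular clock, so every gene tree $G$ is rooted, binary, and ultrametric. Each gene has $\ell$ independent sites evolving under the Jukes–Cantor model. Branch lengths are scaled so that along a path of length $x$ a nucleotide is copied with probability $e^{-x}$, and is otherwise redrawn uniformly.

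For three taxa $X=\{a,b,c\}$, write $G|X$ for the induced tree. The triplet has *heights* $(s,t)$, where $0<s<t$, if its cherry is at height $s$ and its root is at height $t$.

*Estimators.*—An *estimator* $R$ assigns to each alignment $\sigma$ of length $\ell$, on any finite set of taxa, a random rooted binary tree $R(\sigma)$ on those taxa. All estimators are assumed to be *equivariant*: renaming the taxa in the input renames them in the distribution of the output. UPGMA and clock maximum likelihood, with symmetric tie-breaking, are examples. Write $\hat G=R(\sigma)$ when $\sigma$ evolves on $G$.

- $R$ is *triplet-faithful* if, for all $G$ and $X$, the topology of $G|X$ is the unique most probable value of $\hat G|X$.
- $R$ *has local errors* if the distribution of $\hat G|X$ depends on $G$ only through the weighted tree $G|X$, whatever the taxon set of $G$.
- $R$ is *local* if the distribution of $R(\sigma)|X$ depends on $\sigma$ only through the three sequences of $X$.

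A local estimator has local errors. If $R$ has local errors, its probability of recovering a triplet with heights $(s,t)$ is a function $\mathrm{acc}_R(s,t)$. By equivariance on three taxa, the two wrong topologies are then equally likely. Define
$$\mathrm{Opt}_\ell(s,t)=\sup\{\mathrm{acc}_R(s,t): R\text{ is local}\}.$$

*Site patterns.*—Suppose $G|X=ab|c$ has heights $(s,t)$, and put $A=e^{-2s}$, $B=e^{-2t}$, and $C=e^{-s-2t}$. The patterns at $(a,b,c)$ have the following probabilities.

| Pattern | Probability |
|---|---|
| $xxx$ | $w=(1+3A+6B+6C)/16$ |
| $xxy$ | $p=3(1+3A-2B-2C)/16$ |
| $xyx$ and $yxx$, each | $q=3(1-A+2B-2C)/16$ |
| $xyz$ | $r=6(1-A-2B+2C)/16$ |

Within each pattern, all assignments of distinct nucleotides are equally likely. Note that $p-q=\frac34(A-B)>0$ and $p+q+r=\frac34(1-B)$. Our results are expressed through
$$\alpha=\alpha(s,t)=\frac{q+r/3}{1-w}=\frac{5-5A+2B-2C}{15-3A-6B-6C}.$$
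We have
$$(1-3\alpha)(1-w)=p-q,\tag{1}$$
so $0<\alpha<1/3$. For short branches, $\alpha$ is approximately $s/(s+2t)$.

For comparison with what follows, consider estimating a triplet by itself, by pairing the two closest sequences. By Hoeffding's inequality, the error probability is at most $2\exp(-\ell(p-q)^2/2)$.

### Triplet-Faithfulness and Consistency

Rooted Triplet consensus (RT) selects the most frequent estimated topology on every three species, and returns the tree displaying these triplets if there is one. The following is the argument of Roch and Warnow (2015), with the additional hypothesis made explicit.

**Proposition 1.** *Let $R$ have local errors, and suppose the species tree displays $ab|c$ on $X$. Let $E$ be the event that $a$ and $b$ coalesce before reaching a population ancestral to $c$. Then the probability that $\hat G|X=ab|c$ exceeds that of each alternative by*
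$$\tfrac32\,\mathbb E\big[(\mathrm{acc}_R(s,t)-\tfrac13)\mathbf 1_E\big],\tag{2}$$
*where $(s,t)$ are the heights of $G|X$. If $R$ is also triplet-faithful, RT is statistically consistent.*

*Proof.* Given the complement of $E$, the distribution of the weighted tree $G|X$ is invariant under permutations of $X$. Since errors are local, $\hat G|X$ is then uniform. On $E$ we have $G|X=ab|c$, and the difference in probabilities given $G$ is $\mathrm{acc}_R-(1-\mathrm{acc}_R)/2$. This gives (2). Triplet-faithfulness makes (2) positive, and the law of large numbers completes the proof. ∎

**Lemma 1.** *FVS is local and triplet-faithful, and its accuracy is*
$$F_\ell(s,t)=\tfrac13+\big(\tfrac23-2\alpha\big)(1-w^\ell).\tag{3}$$
*Hence RT applied to FVS gene trees is consistent for every $\ell\ge1$.*

*Proof.* Three taxa stay in one group until their first variable site. If two of them agree there, those two form the cherry. If all three differ, or if there is no variable site, they descend from three different children of one vertex, and Step 3 gives a uniform triplet. Thus FVS is local. Each wrong topology has probability $(1-w^\ell)\alpha+w^\ell/3<1/3$, which gives (3). ∎

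Without locality, the first step in the proof of Proposition 1 fails. Exchangeability of $G|X$ does not imply that $G$ is invariant under permutations of $X$.

**Theorem 1 (Triplet-faithfulness is not sufficient).** *For every $\ell\ge2$ there is an equivariant, triplet-faithful estimator with the following property. Fix a constant population size, a constant positive mutation rate, and times $0<\tau_1<\tau_2$. Let the species tree be $(((a,d),b),c)$, with divergence times $\tau_1,\tau_2,\tau_2+f$ in coalescent units. For all sufficiently small $f>0$, RT returns $((a,d),(b,c))$ with probability tending to 1 as the number of genes grows.*

*Proof.* Choose a pair of taxa uniformly at random. If they differ at site $\ell$, return the FVS tree of the first $\ell-1$ sites. Otherwise return a uniformly random tree.

Let $\gamma(G)>0$ be the probability that the chosen pair differs. For a triplet $X$, put $\delta=(1-3\alpha)(1-w^{\ell-1})>0$, evaluated at the heights of $G|X$. Sites are independent given $G$, so each topology $T$ on $X$ satisfies
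$$\mathbb P(\hat G|X=T\mid G)=\tfrac13+\gamma(G)\,\delta\,\big(\mathbf 1\{G|X=T\}-\tfrac13\big).\tag{4}$$
The estimator is therefore triplet-faithful.

First take $f=0$, and let $D$ be the event that $a$ and $d$ coalesce before $\tau_2$. Given the complement of $D$, all four lineages enter the root population together. The whole tree $G$ is then exchangeable, so every estimated triplet is uniform. On $D$, the gene tree displays $ad|b$ and $ad|c$. By (4), these two triplets are strictly the most probable on their taxon sets.

Now consider $X=\{a,b,c\}$. Given $D$, the topology of $G|X$ is uniform and independent of the three coalescence heights $h<s<t$ of $G$. Averaging over the six pairs of taxa gives
$$\gamma(G)=\begin{cases}\frac34-\frac18(e^{-2h}+A+4B)&\text{if }G|X=bc|a,\\[2pt] \frac34-\frac18(e^{-2h}+2A+3B)&\text{otherwise.}\end{cases}$$
By (4), the probability of estimating $bc|a$ exceeds that of each alternative by
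$$\tfrac1{24}\,\mathbb E\big[\delta\,(A-B)\,\mathbf 1_D\big]>0.$$
The same holds for $bc|d$. So the four most probable triplets are those of $((a,d),(b,c))$.

These strict inequalities persist for small $f>0$. Indeed, with probability at least $e^{-3f}$ no coalescence occurs in the new branch. On that event, the gene tree can be coupled to the one for $f=0$ by delaying all coalescences in the root population by $f$. Output probabilities are bounded and continuous in the branch lengths. The law of large numbers gives the result. ∎

### A Ceiling on the Accuracy of Local Estimators

**Theorem 2 (Optimality of the first variable site).** *Let $0<s<t$ and $\ell\ge1$, and let $m$ be the least odd integer with $m\ge1/\alpha$.*

*(a) We have*
$$\mathrm{Opt}_\ell(s,t)\le\tfrac13+\Big(\tfrac23-\tfrac2m\Big)(1-w^\ell).$$
*In particular, $\mathrm{Opt}_\ell=F_\ell$ whenever $1/\alpha$ is an odd integer. In all cases, $1-F_\ell\le(1+2\alpha)(1-\mathrm{Opt}_\ell)$.*

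*(b) We have $\mathrm{Opt}_\ell(s,t)-\frac13\le2\big(F_\ell(s,t)-\frac13\big)$.*

For fixed $t$, the value $\alpha$ tends to 0 as $s\to0$ and to $1/3$ as $s\to t$. So the equality case in (a) occurs for every $t$ and every odd $m\ge5$. Part (b) is most informative when the internal branch is short.

The idea for (a) is to construct one alignment in which $m$ overlapping triplets each have exactly the Jukes–Cantor distribution, although no tree displays more than $m-2$ of them.

*Proof of (a).* Suppose first that $\alpha=1/m$, and write $m=2k+1$. Place $m$ taxa around a cycle, indexed modulo $m$, and consider the ordered triples
$$X_i=(i,\ i+1,\ i+k+1).$$
The third taxon, which can also be written $i-k$, lies opposite the first two. Generate $\ell$ independent columns as follows.

- With probability $w$, use a constant column.
- With probability $mq$, divide the cycle into two arcs of sizes $k$ and $k+1$.
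- With probability $mr/3$, divide it into three arcs of sizes $k$, $k$, and $1$.

Rotate the arcs uniformly and assign them distinct, uniformly chosen nucleotides. The nucleotide in a constant column is also uniform. The three probabilities sum to $w+m\alpha(1-w)=1$.

We compute the pattern at $X_i$ in a nonconstant column. An arc containing all of $X_i$ would need at least $k+2$ taxa. So the pattern is $xxy$ whenever $i$ and $i+1$ lie in the same arc. Suppose instead that a boundary separates them. The third taxon lies in the arc beginning at $i+1$ exactly when that arc has size $k+1$, and likewise for the arc ending at $i$. The two boundaries of a two-arc column therefore give one $xyx$ and one $yxx$. The three boundaries of a three-arc column each give $xyz$.

After rotation, the patterns $xxx$, $xyx$, $yxx$, and $xyz$ at $X_i$ have probabilities $w,q,q,r$. Hence the three sequences at each $X_i$ have exactly the distribution generated by a triplet with heights $(s,t)$ and cherry $\{i,i+1\}$. A local estimator $R$, applied to the whole alignment, recovers each of these $m$ triplets with probability $\mathrm{acc}_R(s,t)$.

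The root of any output tree divides the cycle into two nonempty sets, so it separates at least two consecutive pairs. Such a pair cannot be the cherry of any triplet. Thus at most $m-2$ of the triplets are recovered. If every column is constant, equivariance shows that $m/3$ are recovered on average. Therefore
$$m\cdot\mathrm{acc}_R(s,t)\le(m-2)(1-w^\ell)+\tfrac m3\,w^\ell,$$
which is the stated bound.

Now suppose $\alpha>1/m$. As $u\uparrow s$, we have $\alpha(s-u,t-u)\to0$, so we can choose $u\in(0,s)$ at which this value is $1/m$. Given a local $R$, define $R'$ by evolving every input sequence independently for a further length $u$ and then applying $R$. Then $R'$ is local, and $\mathrm{acc}_{R'}(s-u,t-u)=\mathrm{acc}_R(s,t)$. Lowering both heights increases $w$, so the bound follows from the first case.

The last assertion follows by comparing with (3), since $m<1/\alpha+2$. ∎

Only alignments on $m$ taxa were used. For example, locality on five taxa already forces error at least $2/5$ whenever $\alpha\ge1/5$.

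*An auxiliary model.*—For (b), fix $0\le\lambda\le1/3$ and a set $Q$ of one, two, or four nucleotides. The matrix
$$K_Q(x,y)=\frac{1+\lambda}{|Q|}-\lambda\mathbf 1\{x=y\},\qquad x,y\in Q,$$
is symmetric and stochastic. Its eigenvalue on functions of mean zero is $-\lambda$. At a *$Q$-site*, the nucleotide at $c$ is uniform on $Q$, and those at $a$ and $b$ are drawn from it independently using $K_Q$.

The next proof uses a random planar ordering of a tree; see Pachter (2026) for a recent use of this device with quartets.

**Lemma 2.** *Suppose the sites are independent and site $j$ is a $Q_j$-site, for fixed sets $Q_1,\dots,Q_\ell$. Then a local estimator returns $ab|c$ with probability at most $(1+\lambda)^2/3$.*

*Proof.* Call this probability $P$. Form an alignment with $M$ copies of every sequence in $\prod_jQ_j$, and let $V$ be its set of taxa. Define a transition matrix $K$ on $V$ by applying $K_{Q_j}$ at each site and then choosing a uniform copy. This matrix is symmetric, and its eigenvalues are zero or powers of $-\lambda$. All are therefore at least $-\lambda$.

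Choose $c$ uniformly in $V$, and choose $a,b$ independently from $K(c,\cdot)$. If $U\subseteq V$ contains a fraction $u$ of the taxa, then
$$\mathbb P(c\in U,\ a\notin U)=\langle\mathbf 1_U,(I-K)\mathbf 1_U\rangle\le(1+\lambda)u(1-u),\tag{5}$$
where the inner product uses the uniform distribution.

Let $T$ be the estimated tree on $V$, drawn independently of $a,b,c$. The three copy indices are independent of the three sequences, and are distinct with probability at least $1-3/M$. By locality,
$$(1-3/M)P\le\mathbb P(a,b,c\text{ are distinct and }T\text{ displays }ab|c).\tag{6}$$

Order the two children of each vertex of $T$ by an independent fair coin, which orders the leaves. Let $\epsilon(v,v')$ be $1$, $-1$, or $0$ according as $v$ precedes, follows, or equals $v'$. For distinct $a,b,c$, the mean of $\epsilon(c,a)\epsilon(c,b)$ over the coins is 1 if $T$ displays $ab|c$. Otherwise it is 0, because the two signs depend on different coins. If $a,b,c$ are not distinct, the product is nonnegative. Hence the right side of (6) is at most $\mathbb E[\epsilon(c,a)\epsilon(c,b)]$.

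Fix the leaf order and set $H(c)=\sum_aK(c,a)\epsilon(c,a)$. By conditional independence, the last expectation becomes $\mathbb E H(c)^2$. Let $u(y)$ be the fraction of $V$ on which $H>y$. Symmetry of $K$, antisymmetry of $\epsilon$, and (5) give
$$\begin{aligned}\mathbb EH^2&=\tfrac12\mathbb E\big[(H(c)-H(a))\,\epsilon(c,a)\big]\le\tfrac12\mathbb E|H(c)-H(a)|\\&=\int_{\mathbb R}\mathbb P\big(H(c)>y\ge H(a)\big)\,dy\le(1+\lambda)\int_{\mathbb R}u(y)(1-u(y))\,dy.\end{aligned}$$
The last integral is half the mean absolute difference of two independent copies of $H(c)$. In terms of the quantile function $H^*$, it equals $\int_0^1(2x-1)H^*(x)\,dx$. By Cauchy–Schwarz this is at most $(\mathbb EH^2/3)^{1/2}$, as in Plackett (1947). Thus $\mathbb EH^2\le(1+\lambda)^2/3$ for every order. Letting $M\to\infty$ in (6) proves the lemma. ∎

We apply Lemma 2 by writing the Jukes–Cantor distribution as a mixture of $Q$-sites and conditioning on the sets $Q$. A similar reduction to independence appears in Bavarian et al. (2016).

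*Proof of Theorem 2(b).* Put
$$\lambda=\frac{p-q}{p+q+r}=\frac{A-B}{1-B}.$$

**Case 1: $\lambda>1/3$.** We have $2q\le2q+r=(1-\lambda)(p+q+r)$ and $1-w=(p+q+r)+q$. Hence (1) gives $1-3\alpha\ge2\lambda/(3-\lambda)>1/4$, so $\alpha<1/4$. By part (a) and (3), it suffices to show $2\alpha-1/m\le1/3$. This follows from $\alpha<1/4$ if $m=5$, from $\alpha<1/5$ if $m=7$, and from $\alpha<1/7$ if $m\ge9$.

**Case 2: $\lambda\le1/3$.** Define
$$\xi_2=\frac{4p-2r}{(1+\lambda)^2},\qquad\xi_4=\frac{8r}{3(1+\lambda)^2},\qquad\xi=\xi_2+\xi_4.$$
Both weights are nonnegative, since $4p-2r=3(A-C)>0$. Since $A-B\le\lambda$,
$$\xi=\frac{1+2(A-B)-C}{(1+\lambda)^2}\le1.$$
Choose $|Q|$ to be $1$, $2$, or $4$ with probabilities $1-\xi$, $\xi_2$, and $\xi_4$, and choose $Q$ uniformly given its size.

We claim that the resulting site has the Jukes–Cantor distribution. With $v=|Q|$ and $g=(1+\lambda)/v$, a $Q$-site has pattern probabilities
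$$p_v=(v-1)g^2,\qquad q_v=(v-1)g(g-\lambda),\qquad r_v=(v-1)(v-2)g^2.$$
The weights were chosen so that $p_v$ and $r_v$ average to $p$ and $r$. For each $v$ we also have $p_v-q_v=\lambda(p_v+q_v+r_v)$. The same linear relation holds for $(p,q,r)$, so $q_v$ averages to $q$. The mixture is invariant under permutations of the nucleotides, which proves the claim.

Condition on the sets $Q_1,\dots,Q_\ell$. If all are singletons, the three sequences are identical and the accuracy is $1/3$. Otherwise we use Lemma 2. Since $1-\xi\le w$,
$$\mathrm{Opt}_\ell-\tfrac13\le\frac{\lambda(2+\lambda)}3\big(1-(1-\xi)^\ell\big)\le\frac{\lambda(2+\lambda)\,\xi}3\sum_{j=0}^{\ell-1}w^j.$$
On the other hand, $p_v+q_v+r_v=(v-1)g\ge(1+\lambda)/2$ for $v=2,4$. So $p-q\ge\lambda(1+\lambda)\xi/2$, and (1) and (3) give
$$F_\ell-\tfrac13=\tfrac23(p-q)\sum_{j=0}^{\ell-1}w^j\ge\frac{\lambda(1+\lambda)\,\xi}3\sum_{j=0}^{\ell-1}w^j.$$
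The ratio is at most $(2+\lambda)/(1+\lambda)\le2$. ∎

### Arbitrary Estimators on Large Trees

The alignments used above do not resemble data from a tree, so one might hope to escape the ceiling by giving up locality on such inputs. We now show that the ceiling reappears for data generated under the model.

Let $X_1,\dots,X_N$ be disjoint triplets in a gene tree $G$, with heights $(s_i,t_i)$. Let $d_{ij}$ be the distance in $G$ between the subtrees spanning $X_i$ and $X_j$, which is zero if they meet. Set
$$\kappa=\frac1{N^2}\sum_{i,j=1}^Ne^{-d_{ij}}.$$
Then $\kappa\ge1/N$, and $\kappa$ is small when most pairs of triplets are far apart.

**Theorem 3 (Ceiling without locality).** *For every equivariant estimator $R$, every ultrametric gene tree $G$, and all disjoint triplets $X_1,\dots,X_N$,*
$$\frac1N\sum_{i=1}^N\mathbb P(\hat G|X_i=G|X_i)\le\frac1N\sum_{i=1}^N\mathrm{Opt}_\ell(s_i,t_i)+8^\ell\sqrt\kappa.$$

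*Proof.* For each fixed alignment $\sigma$ on the taxa of $G$, we define a local estimator $R_\sigma$. Given a new alignment, it proceeds as follows.

1. Draw a tree $T$ distributed as $R(\sigma)$.
2. Send each new taxon, independently, to a uniformly chosen leaf of $T$ having the same sequence in $\sigma$. If there is none, choose uniformly among all leaves.
3. Replace each leaf by a uniform rooted binary tree on the taxa sent to it. Delete unused leaves and suppress vertices with one child.

The distribution of the output on three new taxa depends only on their sequences. So $R_\sigma$ is equivariant and local.

Order each $X_i=(a_i,b_i,c_i)$ so that $G|X_i=a_ib_i|c_i$. Let $Z_i$ be its triple of sequences, and let $\pi_i$ be the distribution of $Z_i$. For an ordered triple $z$ of sequences, let $\rho_\sigma(z)$ be the probability that $R_\sigma$ pairs the first two. For every $\sigma$ and $i$,
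$$\sum_z\pi_i(z)\rho_\sigma(z)\le\mathrm{Opt}_\ell(s_i,t_i).\tag{7}$$

Apply $R_\sigma$ to $Z_i$, and suppose the three leaves selected in step 2 are distinct. Some permutation of the taxa preserving $\sigma$ carries them to $(a_i,b_i,c_i)$. By equivariance of $R$, the first two are then paired with probability $\mathbb P(\hat G|X_i=G|X_i\mid\sigma)$.

Let $M(v)$ be the number of taxa with the same sequence as $v$. The selected leaves fail to be distinct with probability at most $\sum_{v\in X_i}1/M(v)$. The sum of $1/M(v)$ over all taxa is the number of distinct sequences, which is at most $4^\ell$. Since the triplets are disjoint,
$$\frac1N\sum_i\mathbb P(\hat G|X_i=G|X_i\mid\sigma)\le\sum_z\hat\pi(z)\rho_\sigma(z)+\frac{4^\ell}N,\tag{8}$$
where $\hat\pi$ is the empirical distribution of $Z_1,\dots,Z_N$.

It remains to compare $\hat\pi$ with its mean $\bar\pi=N^{-1}\sum_i\pi_i$. We claim that
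$$\mathrm{Cov}\big(\mathbf 1\{Z_i=z\},\mathbf 1\{Z_j=z\}\big)\le e^{-d_{ij}}\sqrt{\pi_i(z)\pi_j(z)}.\tag{9}$$
If $d_{ij}=0$, this is Cauchy–Schwarz. Otherwise, the Markov property lets us replace each indicator by its conditional expectation given the sequence at its end of the path joining the two subtrees. Each end sequence is uniform. The transition matrix between them is symmetric, with eigenvalues $e^{-kd_{ij}}$, $1\le k\le\ell$, on functions of mean zero. This proves (9).

Summing (9) and using $\sum_z\sqrt{\pi_i(z)\pi_j(z)}\le1$ gives $\sum_z\mathrm{Var}\,\hat\pi(z)\le\kappa$. There are $64^\ell$ possible values of $z$, and $0\le\rho_\sigma\le1$. Therefore
$$\mathbb E\sum_z\big(\hat\pi(z)-\bar\pi(z)\big)\rho_\sigma(z)\le\tfrac12\sum_z\mathbb E|\hat\pi(z)-\bar\pi(z)|\le\tfrac12\,8^\ell\sqrt\kappa.$$
Also $4^\ell/N\le\frac12\,8^\ell\sqrt\kappa$. Taking expectations in (8) and applying (7) completes the proof. ∎

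**Corollary 1.** *Fix $\ell\ge1$ and $0<s<t$.*

*(a) Consider the best accuracy that an equivariant estimator can guarantee for every triplet with heights $(s,t)$ in every ultrametric gene tree on $n$ taxa. As $n\to\infty$, this value converges to $\mathrm{Opt}_\ell(s,t)$.*

*(b) Every estimator with local errors satisfies $\mathrm{acc}_R(s,t)\le\mathrm{Opt}_\ell(s,t)$, and hence the bounds of Theorem 2. On any species tree, its margin (2) is at most twice that of FVS.*

*Proof.* Take $N=\lfloor n/3\rfloor$ triplets with heights $(s,t)$, and place all other internal vertices above height $t+n$. Then $\kappa\le1/N+e^{-2n}\to0$. Theorem 3 gives the upper bound in (a) and the inequality in (b). Local estimators give the lower bound in (a). The statement about margins follows from (2) and Theorem 2(b). ∎

*An example.*—Let $t=2s$ and $x=e^{-s}$. Substitution gives
$$5\alpha-1=\frac{(1-x)^2(10+20x+8x^2-4x^3)}{15-3x^2-6x^4-6x^5}>0,$$
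so $m=5$ and $\mathrm{Opt}_\ell(s,2s)<3/5$ for all $s$ and $\ell$. The constant cannot be lowered: by (3), $F_\ell(s,2s)\to3/5$ when $s\to0$ and $\ell s\to\infty$.

These are the heights of the shallowest triplets in a complete binary tree with all edge lengths equal to $s$. Choose one such triplet from each four-leaf clade. The number of these clades within any fixed distance of a given one is bounded, so $\kappa\to0$ as the depth grows. By symmetry, all the shallowest triplets are recovered with the same probability. Hence, for any fixed $s$ and $\ell$ and all sufficiently deep trees, every equivariant whole-tree estimator gets each shallowest triplet wrong with probability greater than $2/5$. Estimated separately, the same triplet is wrong with probability at most $2\exp(-\ell(p-q)^2/2)$ at every depth.
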